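# Spurious Valleys in Learning to Warm-Start Fixed-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end training of a warm start minimizes a loss measured after $k$ fixed-point iterations. We study this loss as a function of the warm start, for a single problem with an $\alpha$-averaged operator.

If $\alpha<1/2$, every warm start is joined to the solution by a path on which the loss never exceeds its initial value. However, every such path may have to travel exponentially far in $k$. We determine the worst-case size of this detour, and the barrier that remains when the detour is restricted, up to constants depending on the operator class. The bounds match for contractive, linearly convergent, and gradient operators under both the fixed-point residual and regression losses, and for general averaged operators under the regression loss.

At $\alpha=1/2$, valleys with no exit can appear, but strict spurious local minima cannot. For every $\alpha>1/2$, over-relaxed ADMM has such minima on a one-variable quadratic program.

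## 1 Introduction

Sambharya, Hall, Amos, and Stellato (2023a) learn to solve parametric problems
$$\text{find } z\in\mathbf R^p \quad\text{such that}\quad z=T_\theta(z).$$
A neural network predicts a warm start from $\theta$, and $k$ iterations of $T_\theta$ follow. For one problem, with operator $T$ and a chosen fixed point $z^\star$, their fixed-point residual and regression losses are
$$\ell_k^{\rm fp}(z)=\|T^{k+1}z-T^kz\|,\qquad \ell_k^{\rm reg}(z)=\|T^kz-z^\star\|.$$

**Training by unrolling.** Their guarantees bound the test risk in terms of the training risk, for contractive, linearly convergent, and averaged operators. Making the training risk small is left to local search.

Their experiments suggest that this step matters. In robust Kalman filtering with the residual loss, the network trained with $k=15$ reaches residual $0.01$ in 25 iterations. The one trained with $k=30$ needs 81, so it is worse even at its own training horizon. We ask how far their theory can be extended by a guarantee that unrolling creates no traps.

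**Our contributions.** The answer depends on the averaging parameter $\alpha$, which is $\eta L/2$ for a gradient step of size $\eta$ on an $L$-smooth convex function.

For $\alpha<1/2$, we determine two worst-case quantities for a warm start within unit distance of the solution. The *escape radius* is how far one must travel to reach zero loss without climbing. The *barrier* is how much one must climb when confined to radius $R$.

**Table 1.** Worst-case orders for $\alpha$-averaged operators with fixed $\alpha<1/2$. Here $q=1-2\alpha$, $\beta\in(q,1)$ is fixed, and $\nu=\log(1/\beta)/\log(\beta/q)$.

| Class | Residual rate $C(k)$ | Escape radius | Barrier | Sharp for |
|---|---|---|---|---|
| $\beta$-contractive | $\beta^k$ | $(\beta/q)^k$ | $R^{-\nu}$ | both losses |
| $\beta$-linearly convergent | $\beta^k$ | $(\beta/q)^k$ | $R^{-\nu}$ | both losses |
| Convex gradient descent | $1/(k+1)$ | $q^{-k}/(k+1)$ | $1/\log R$ | both losses |
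| All $\alpha$-averaged | $1/\sqrt{k+1}$ | $q^{-k}/\sqrt{k+1}$ | $1/\sqrt{\log R}$ | regression loss |

For the residual loss in the last row, our bounds leave the gap between the last two rows. We also prove the following.

- For gradient descent in the plane with any step $\eta\le1/L$, an arbitrarily large fraction of a disc of warm starts can be trapped.
- Strict spurious local minima can occur if and only if $\alpha>1/2$.
- Proximal gradient descent on the lasso has no valley without an exit, for all but finitely many step sizes in $(0,2/L)$. With a nonquadratic objective, a bound constraint can create such valleys at arbitrarily small steps.
- Adding the decoupled regression loss with weight $\omega\ge1$ removes all barriers. Any weight in $(0,1)$ can create strict local minima, even when neither term has one.

**Notation.** Norms are Euclidean. The set $B_R$ is the closed ball of radius $R$ about $z^\star$, with $B_\infty=\mathbf R^p$. Paths are continuous, and $\ell_k$ denotes either loss. We write $\asymp$ for equality up to factors depending only on $\alpha$ and $\beta$.

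**Outline.** Section 2 reviews related work, and Section 3 defines the quantities we study. Section 4 proves Table 1. Section 5 treats step sizes, constraints, mixed losses, and networks. Longer proofs are in the appendix.

## 2 Related work

**Learning warm starts.** Sambharya et al. (2023a,b) and Sambharya and Stellato (2024) give generalization guarantees. Lower bounds are known for the memory used by warm starts (Pan et al., 2026) and for the samples needed to warm-start Lagrangian multipliers (Le et al., 2026). These results do not concern the training landscape.

**Landscapes of neural networks.** We take the viewpoint of sublevel sets and barriers from Freeman and Bruna (2017), Venturi et al. (2019), and Nguyen (2019). Their positive results use a loss that is convex in the network output, a property that unrolling removes. The last-layer argument in Section 5.3 comes from this literature.

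**Unrolled algorithms.** Metz et al. (2019) document training pathologies of learned optimizers, Gilton et al. (2019) visualize unrolled landscapes, and Mehmood et al. (2026) analyze derivative errors. Finn et al. (2019) prove convexity of a one-step meta-learning objective, assuming strong convexity, bounded gradients, a Lipschitz Hessian, and a small step.

The invertibility behind our upper bound is well known (Lee et al., 2016; Behrmann et al., 2019). We know of no earlier bounds on barriers or escape radii for warm-start losses.

## 3 The landscape of the end-to-end loss

An operator is *$\alpha$-averaged*, for $\alpha\in(0,1)$, if $T=(1-\alpha)I+\alpha S$ with $S$ nonexpansive.

### 3.1 An illustrative example

Consider minimizing $f(x)=Px^2/2-cx$ over $[-1,1]$, and let $g$ be the indicator of this interval. Relaxed ADMM, in Douglas–Rachford form, iterates
$$T=(1-\alpha)I+\alpha(2\,\mathbf{prox}_f-I)(2\,\mathbf{prox}_g-I).$$
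With $P=3$, $c=4$, and $\alpha=0.8$, we get
$$T(z)=\begin{cases}0.6z+2.4,& z\le-1,\\ -0.2z+1.6,&|z|\le1,\\ 0.6z+0.8,&z\ge1.\end{cases}$$
This is a contraction with $z^\star=2$. Near $[-1,1]$ and for every $k\ge1$,
$$\ell_k^{\rm reg}(z)=0.6^{k-1}(2-Tz),\qquad \ell_k^{\rm fp}(z)=0.4\,\ell_k^{\rm reg}(z).$$
Both losses have a strict local minimum at $-1$, and both must triple on the way to the solution.

The same happens for every $\alpha>1/2$. If $P>1/(2\alpha-1)$, then $T$ has slope $-a<0$ inside the interval and slope $b\in(0,1)$ outside. Choose $c$ so that $b(z^\star-1)>2a$. Then $1<T(1)<T(-1)<z^\star$, and the same calculation applies. A product of $p$ copies has at least $2^p-1$ strict spurious local minima.

### 3.2 Barriers and escape radii

**Definition 3.1 (Barrier).** For $z\in B_R$, let
$$H_k(z,R)=\inf_\gamma\max_t\ell_k(\gamma(t))-\ell_k(z),$$
where $\gamma$ ranges over paths in $B_R$ from $z$ to a zero of $\ell_k$.

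For a class of operators, the worst-case escape radius and barrier are
$$E(k)=\sup\ \inf\{R\ge1:H_k(z,R)=0\},\qquad H(R)=\sup_{k\ge0}\ \sup H_k(z,R).$$
The unlabelled suprema range over all dimensions, operators in the class, fixed points $z^\star$, and $z\in B_1$.

Our examples have a stronger property than a positive barrier.

**Definition 3.2 (Trapped warm start).** Let $0<\kappa<1<\Lambda$. A point $z\in B_R$ with $\ell_k(z)>0$ is *$(\Lambda,\kappa)$-trapped in $B_R$* if every path in $B_R$ from $z$ to a point with loss below $\kappa\ell_k(z)$ meets a point with loss at least $\Lambda\ell_k(z)$.

Such a point satisfies $H_k(z,R)\ge(\Lambda-1)\ell_k(z)$.

## 4 Sharp bounds on barriers and escape radii

### 4.1 Preliminaries

We use standard facts from Bauschke and Combettes (2017). If an averaged operator on $\mathbf R^p$ has a fixed point, its fixed-point set is convex and its iterates converge to that set. An operator $T$ is $\alpha$-averaged if and only if $G=I-T$ satisfies
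$$\langle Gz-Gz',z-z'\rangle\ge\|Gz-Gz'\|^2/(2\alpha)\quad\text{for all }z,z'.\tag{1}$$
Nonexpansiveness gives $\ell_k(Tz)\le\ell_k(z)$ for both losses.

Fix $\alpha\in(0,1/2)$, $q=1-2\alpha$, and $\beta\in(q,1)$. Every class in Table 1 consists of $\alpha$-averaged operators with a fixed point. The first three add, respectively, the requirement that:

- $T$ is $\beta$-Lipschitz;
- each step multiplies the distance to $\mathbf{fix}\,T$ by at most $\beta$;
- $T=I-\eta\nabla f$, with $f$ convex and $L$-smooth and $\eta L=2\alpha$.

The rescaling $T\mapsto D^{-1}T(D\,\cdot)$ preserves each class and divides losses and radii by $D$.

In each class,
$$\ell_m^{\rm fp}(z)\le2C(m)\qquad\text{for }z\in B_1.\tag{2}$$
For the contractive, linearly convergent, and averaged classes, see Sambharya et al. (2023a, Table 2).

For gradient descent, write $z^j=T^jz$ and $r_j=\ell_j^{\rm fp}(z)$. The standard inequalities
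$$r_j^2\le2\eta\big(f(z^j)-f(z^{j+1})\big),\qquad 2\eta\big(f(z^{j+1})-f(z^\star)\big)\le\|z^j-z^\star\|^2-\|z^{j+1}-z^\star\|^2$$
give $\sum_jjr_j^2\le1$. Since $r_j$ is nonincreasing and $r_0\le2$, (2) follows.

### 4.2 Matching bounds

**Theorem 1.** *For each class in Table 1, all $k\ge0$, and all $R\ge2$, we have $E(k)\asymp q^{-k}C(k)$, and $H(R)$ has the order in the table. The upper bounds hold for both losses. The lower bounds hold for both losses in the first three classes, and for the regression loss in the fourth.*

The upper bounds come from pulling a later part of the orbit back through $T^{-m}$.

**Lemma 2.** *Let $T$ be $\alpha$-averaged with $\alpha<1/2$. Let $0\le m\le k$ and $r=\ell_m^{\rm fp}(z)$. There is a path from $z$ to $z^\star$, within distance $\|z-z^\star\|+q^{-m}r/2$ of $z^\star$, on which $\ell_k\le\ell_k(z)+r/2$. If $m=k$, then $\ell_k\le\ell_k(z)$ on this path. For $k=0$, this last conclusion holds for every $\alpha\in(0,1)$.*

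*Proof.* We have $\|Tx-Ty\|\ge q\|x-y\|$. The equation $Tx=y$ is solvable because $x\mapsto(y-\alpha Sx)/(1-\alpha)$ is a contraction. Thus $T^{-1}$ exists and is $q^{-1}$-Lipschitz.

Let $z^j=T^jz$, and join $z^j$ to $z^{j+1}$ by the arc $T^{-m}([z^{m+j},z^{m+j+1}])$. These arcs shrink to the limit $z^\infty$ of the orbit. Concatenate them and append the segment $[z^\infty,z^\star]\subseteq\mathbf{fix}\,T$. All the claims hold on this last segment.

Each point of $[z^{m+j},z^{m+j+1}]$ is within $r/2$ of an endpoint. Since $\|z^j-z^\star\|\le\|z-z^\star\|$, this gives the radius bound. Moreover, $\ell_k=\ell_{k-m}\circ T^m$, and $\ell_{k-m}$ is 1-Lipschitz because $T$ and $I-T$ are nonexpansive. Together with $\ell_k(z^j)\le\ell_k(z)$, this gives the loss bound.

For $m=k$, it suffices to show $\ell_0(x)\le\ell_0(y)$ for $x\in[y,Ty]$. For the regression loss, this follows from convexity. For the residual loss,
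$$\|x-Tx\|\le\|x-Ty\|+\|y-x\|=\|y-Ty\|.$$
When $k=0$, no inverse is used. ∎

The lower bounds come from the next theorem, proved in Sections 4.3 and 4.4.

**Theorem 3.** *Fix a class in Table 1. There is $\kappa>0$ such that, for every $\Lambda>1$, there are $c>0$ and $k_0$ with the following property. For every $k\ge k_0$, the class contains an operator with a unique fixed point, and there is $z\in B_1$, such that*
$$\ell_k(z)\ge c\,C(k),\qquad z\text{ is }(\Lambda,\kappa)\text{-trapped in }B_R\text{ for }R=c\,q^{-k}C(k).$$
*In the first three classes, the operator is a gradient step in the plane and the claim holds for both losses. In the fourth, the dimension is at most $2k+3$ and the claim holds for the regression loss.*

*Proof of Theorem 1.* Lemma 2 with $m=k$ and (2) give $E(k)\le1+q^{-k}C(k)$. Theorem 3 with $\Lambda=2$ gives the lower bound for large $k$, and $E(k)\ge1$ covers the rest.

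Given $R\ge2$, let $m$ be the largest integer with $q^{-m}C(m)\le R-1$. The sequence $q^{-j}\ell_j^{\rm fp}(z)$ is nondecreasing, so Lemma 2 applied at $\min\{m,k\}$ gives $H(R)\le C(m)$.

Conversely, let $k$ be the least integer at least $k_0$ with $cq^{-k}C(k)\ge R$. Theorem 3 gives $H(R)\ge cC(k)$.

Both indices satisfy $q^{-j}C(j)\asymp R$. This means $\beta^j\asymp R^{-\nu}$ in the first two classes, and $j+1\asymp\log R$ in the others. ∎

### 4.3 Contractive, linearly convergent, and gradient operators

Our planar map has a coordinate $u$ that acts as a clock and a coordinate $y$ that forgets its initial value. Near the solution, the clock passes a narrow bump. An orbit that lands on the bump receives a kick in $y$, while an orbit that steps over it does not. Cancelling the kick requires an exponentially large initial $y$.

Let $0\le q<\beta\le1$, where we allow the endpoints for later use. Choose
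$$q<q'<\lambda<\rho<\beta,\qquad 0<\xi<(1-\lambda)/2.$$
Define odd functions by
$$\sigma(u)=\begin{cases}\lambda u,&0\le u\le1,\\ \lambda+\beta(u-1),&u\ge1,\end{cases}\qquad \psi(y)=\begin{cases}\rho y,&0\le y\le2,\\ 2\rho+q(y-2),&y\ge2.\end{cases}$$
Let $\chi(y)=\min\{1,(2-|y|)_+\}$ and $X(y)=\int_0^y\chi$, so that $|X|\le3/2$. Choose an even, nonnegative $C^2$ function $b$ with
$$b=0\text{ on }[0,1-2\xi],\quad b=1-\rho\text{ on }[1,\infty),\quad b(1-\xi)=\frac{2\Lambda}{1-\rho},\quad b'(1-\xi)=0.$$
For small $\delta>0$, set
$$T(u,y)=\big(\sigma(u)+\delta b'(u)X(y),\ \psi(y)+\delta b(u)\chi(y)\big).\tag{3}$$
Finally, define
$$a_m=\sigma^{-m}(1-\xi),\qquad I_m=\sigma^{-(m+1)}([\lambda,1-2\xi])\subset(a_m,a_{m+1}).$$
A clock started at $a_m$ lands on the bump, and one started in $I_m$ steps over it.

**Lemma 4.** *For sufficiently small $\delta$, the map (3) is a Lipschitz gradient field, its only fixed point is $0$, and*
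$$\mathbf{diag}(q',q)\preceq DT\preceq\beta I\quad\text{almost everywhere}.\tag{4}$$
*There is an integer $J$ with the following property. Suppose $m>2J$, $k>m+J$, and $q^{m-2J}|y|\le1$. Put $s=2\delta\rho^{k-m-1}$ and $\kappa=\rho(1-\rho)/4$. Then both losses satisfy*

1. *$\ell_k(u,y)\ge\kappa s$ if $u\ge a_m$;*
2. *$\ell_k(u,y)\ge\Lambda s$ if $u=a_m$;*
3. *$\ell_k(u,y)\le s$ if $u\in I_m$.*

See Appendix A.1 for the proof.

Let $R_m=q^{-(m-2J)}$, with $R_m=\infty$ if $q=0$. A path in $B_{R_m}$ that starts with $u\in I_m$ and reaches loss below $\kappa s$ must cross $u=a_m$. Hence
$$\text{every }(u,y)\in B_{R_m}\text{ with }u\in I_m\text{ is }(\Lambda,\kappa)\text{-trapped in }B_{R_m}.\tag{5}$$

*Proof of Theorem 3 for the first three classes.* Write $T=\nabla\phi$, and set $\eta=(1-q)/L$ and $f=(\|\cdot\|^2/2-\phi)/\eta$. By (4), $f$ is convex and $L$-smooth, and $T=I-\eta\nabla f$ is $\alpha$-averaged and $\beta$-Lipschitz. Use $\beta=1$ for the gradient class.

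Take $m=k-J-1$ and $z=(\sigma^{-m}(1),0)$. Then $s=2\delta\rho^J$ is independent of $k$, and
$$\|z\|=1+(1-\lambda)\sum_{j=1}^m\beta^{-j}=O(1/C(k)).$$
Apply (5) and rescale. ∎

### 4.4 Averaged operators

With $\beta=1$, the planar clock must start at distance of order $m$ to run for $m$ steps. Adding slow rotations reduces this to order $\sqrt m$. The difficulty is to keep the rotating orbit away from the bump until the end.

**Lemma 5.** *Fix $\epsilon,v\in(0,1)$ and $\bar u\ge2$. For all sufficiently large $m$, there are $n\le2m+2$, a unit vector $e\in\mathbf R^n$, a matrix $M$, and points $x_0=\bar ue,x_1,\dots,x_m$ such that*
$$\|M\|\le\sqrt{2/m},\qquad\langle Mx,x\rangle\ge\|Mx\|^2/\epsilon\quad\text{for all }x,$$
$$x_{j-1}=x_j-Mx_j-ve,\qquad\langle e,x_j\rangle\ge1\qquad(1\le j\le m),$$
*and $\|x_m\|=O(\sqrt m)$. The implied constant depends only on $\epsilon$, $v$, and $\bar u$.*

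See Appendix A.2 for the proof. Since $M$ is small, adding it to (3) preserves the trap near the solution. Appendix A.3 carries out this step and completes the proof of Theorem 3.

## 5 Choosing the algorithm and the loss

### 5.1 Step sizes and constraints

Traps can fill most of the region from which a warm start is drawn.

**Theorem 6.** *Let $0<\eta\le1/L$. There is $\kappa>0$ such that, for every $\Lambda>1$ and $\varepsilon\in(0,1)$, there are $c>0$ and a convex $L$-smooth function on $\mathbf R^2$, with a unique minimizer, for which the following holds. For all large $k$ and both losses of gradient descent, at least a fraction $1-\varepsilon$ of the disc $B_k$ is $(\Lambda,\kappa)$-trapped in the ball of radius $ke^{ck}$.*

*The radius can be taken infinite if $\eta=1/L$. For every $\eta\le1/L$, it can also be taken infinite for projected gradient descent with a suitable two-sided bound on one variable, inactive at the minimizer.*

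*Proof.* Use (3) with $\beta=1$ and $q=1-\eta L$. Put $v=1-\lambda$ and $\xi=\varepsilon v/8$. Then
$$I_m=[1+mv,\ 1+(m+1)v-2\xi].$$
The intervals $\pm I_m$ with $\varepsilon k/4\le m<k-J$ cover all but a fraction $\varepsilon/2+o(1)$ of $[-vk,vk]$. The first coordinate of a uniform point in a disc has density at most $4/\pi$ times the uniform density. For large $k$, the corresponding strips therefore cover a fraction at least $1-\varepsilon$ of $B_{vk}$.

Apply (5) and the symmetry $u\mapsto-u$, and rescale by $v$. The radii $R_m$ grow exponentially in $k$, and are infinite if $q=0$.

Now project onto the strip $|y|\le1$ after each step. This strip is invariant under (3), as shown in Appendix A.1, so only the first projection has any effect. It replaces the hypothesis $q^{m-2J}|y|\le1$ in the proof of Lemma 4. ∎

At $\alpha=1/2$, valleys can therefore have no exit. They cannot, however, be enclosed.

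**Proposition 7.** *Let $T$ be $\frac12$-averaged and $\Omega$ bounded and open. If $\ell_k(z)<\min_{\partial\Omega}\ell_k$ for some $z\in\Omega$, then $z^\star\in\Omega$. In particular, no point other than $z^\star$ is a strict local minimizer.*

*Proof.* The operator $tI+(1-t)T$ is $\frac{1-t}2$-averaged and fixes $z^\star$. Its loss converges to $\ell_k$ uniformly on $\overline\Omega$ as $t\downarrow0$, so the strict inequality holds for this operator when $t$ is small. Its path from $z$ to $z^\star$ in Lemma 2, with $m=k$, cannot meet $\partial\Omega$. ∎

With Section 3.1, this shows that $1/2$ is the exact threshold for strict spurious minima. The next result shows that finite-valued regularizers behave better than constraints.

**Proposition 8.** *Let $T=\mathbf{prox}_{\eta g}\circ(I-\eta\nabla f)$ have a fixed point, where $f$ is convex and $L$-smooth, $g$ is convex and finite everywhere, and $0<\eta<2/L$. Suppose that $\eta<1/L$, or that $f$ is quadratic and $1/\eta$ is not an eigenvalue of its Hessian. Then $\{\ell_k<c\}$ is path connected for all $k$ and $c>0$.*

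*Proof.* In both cases $I-\eta\nabla f$ is a homeomorphism. The fibers of $\mathbf{prox}_{\eta g}$ are the nonempty convex sets $x+\eta\partial g(x)$, and $\partial g$ is bounded on bounded sets. Thus $T$ is a proper, hence closed, continuous surjection with connected fibers. Preimages of connected sets under such a map are connected.

Since $T$ is averaged, $\{\ell_0<c\}$ is connected by Lemma 2. Its $k$-fold preimage is connected and open, and therefore path connected. ∎

### 5.2 Mixing the decoupled and end-to-end losses

A natural repair is to add the convex decoupled loss, giving
$$\mathcal L(z)=\omega\|z-z^\star\|+\|T^kz-z^\star\|.$$
Uniformly over $k$, this works only when the decoupled term has at least equal weight.

**Proposition 9.** *If $\omega\ge1$ and $T$ is nonexpansive, then $\mathcal L$ is nonincreasing along every segment toward $z^\star$. If $0<\omega<1$ and $0<\alpha\le1/2$, then for all large $k$ there is an $\alpha$-averaged operator on $\mathbf R^2$ for which $\mathcal L$ has a strict spurious local minimum. For $\alpha=1/2$, every $k\ge3$ suffices.*

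See Appendix A.4 for the proof.

### 5.3 From warm starts to network weights

Suppose that every training operator is $\alpha$-averaged with $\alpha<1/2$. Let the columns of $\Phi$ be the inputs to the network's last layer, one per training problem, and suppose they are linearly independent.

Collect the paths of Lemma 2, with $m=k$, as the columns of $Z(t)$. Adding $(Z(t)-Z(0))\Phi^\dagger$ to the last weight matrix realizes all of them at once. The training loss then reaches zero without ever exceeding its initial value.

Conversely, take a single training problem from Theorem 3, with $z^\star=0$, and any ReLU network that outputs the trapped point. Consider a path of weights that brings the loss below $\kappa$ times its initial value while keeping it below $\Lambda$ times that value. Its output must leave $B_R$. For the bias-free networks of Sambharya et al. (2023a), the path therefore contains weights with
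$$\|\theta\|\prod_i\|W_i\|>c\,q^{-k}C(k),$$
whatever the width and depth.

These lower bounds concern continuous paths and constructed problems. A discrete optimizer may jump a barrier, and we do not claim that these traps explain the Kalman filtering experiment.

## Appendix A Proofs

### A.1 Proof of Lemma 4

**The operator.** The map (3) is the gradient of $\int_0^u\sigma+\int_0^y\psi+\delta b(u)X(y)$. Its Jacobian is as follows, with uniform error terms.

| | $\lvert y\rvert<2$ | $\lvert y\rvert>2$ |
|---|---|---|
| $\lvert u\rvert<1$ | $\mathbf{diag}(\lambda,\rho)+O(\delta)$ | $\mathbf{diag}(\lambda+O(\delta),q)$ |
| $\lvert u\rvert>1$ | $\mathbf{diag}(\beta,\rho+O(\delta))$ | $\mathbf{diag}(\beta,q)$ |

Thus (4) holds for small $\delta$. We also require
$$\delta\max b\le\frac{1-\rho}2,\qquad\delta\Big(1+\frac32\max|b'|\Big)\le\lambda(1-\lambda).\tag{6}$$

Write $T(u,y)=(u^+,y^+)$. If $|u|\ge1-2\xi$, then $|u-\sigma(u)|\ge\lambda(1-\lambda)$, so
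$$|u-u^+|\ge\delta.\tag{7}$$
Otherwise $T(u,y)=(\lambda u,\psi(y))$. Hence $0$ is the only fixed point.

**Forgetting the second coordinate.** For every $u$, the definitions and (6) give
$$(|y^+|-2)_+\le q(|y|-2)_+,\qquad|y^+|-\tfrac12\le\rho\big(|y|-\tfrac12\big).\tag{8}$$
The strip $|y|\le1$ is therefore invariant. On it, $y^+=\rho y+\delta b(u)$.

Choose $J$ with $3\rho^J\le\delta/2$ and $(\lambda/\rho)^J\le\delta/2$, and let $(u_j,y_j)=T^j(u,y)$. The hypothesis on $y$ and (8) give $|y_{m-2J}|\le3$, and then $|y_{m-J}|\le1$.

If $u\ge a_m$, then $u_j=\sigma^j(u)\ge1$ for $j<m$. For $m-J\le j<m$, it follows that $y_{j+1}-\delta=\rho(y_j-\delta)$. Consequently,
$$|y_m-\delta|\le\delta/2.\tag{9}$$

**Claim 1.** Since $b\ge0$, (9) gives $y_k\ge\rho^{k-m}\delta/2=\rho s/4$. This bounds the regression loss. If $|u_k|\le1-2\xi$, the residual is at least $(1-\rho)y_k\ge\kappa s$. Otherwise, (7) bounds it below by $\delta\ge\kappa s$.

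**Claim 2.** Here $u_m=1-\xi$, so $u_{m+1}=\lambda(1-\xi)$ and $y_{m+1}\ge2\Lambda\delta/(1-\rho)$. From then on, $T$ acts as $\mathbf{diag}(\lambda,\rho)$. Both losses are at least $(1-\rho)y_k\ge\Lambda s$.

**Claim 3.** Here $u_m\ge1$, so $|y_{m+1}-\delta|\le\delta/2$ and $u_{m+1}\in[\lambda,1-2\xi]$. From then on, $T$ again acts as $\mathbf{diag}(\lambda,\rho)$. Since $k-m-1\ge J$, both losses are at most
$$\lambda^{k-m-1}+\tfrac32\delta\rho^{k-m-1}\le s.\qquad∎$$

### A.2 Proof of Lemma 5

**A correlation sequence.** Let $F(t)=(\sin(t/4)/(t/4))^4$. This is the characteristic function of a sum of four independent uniform variables on $[-1/4,1/4]$. The density $\pi$ of that sum is even, continuously differentiable, supported on $[-1,1]$, and nonincreasing on $[0,1]$. Therefore
$$F(t)=2\int_0^1\cos(st)\pi(s)\,ds,\qquad tF(t)=2\int_0^1\sin(st)(-\pi'(s))\,ds.$$

Put $\Psi(t)=tF(t/\sqrt m)$. Since $0\le F(t)\le\min\{1,(4/t)^4\}$, there is an absolute constant $C_0$ with
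$$\sum_{i\ge0}\Psi(i+\tfrac12)\le C_0m,\qquad\sum_{i\in\mathbf Z}F(i/\sqrt m)\le C_0\sqrt m.\tag{10}$$

For a constant $A>0$ chosen below, define
$$r(i)=\frac1Z\Big[\Psi(i+\tfrac12)-\Psi(i-\tfrac12)+\frac A{\sqrt m}F(i/\sqrt m)\Big],$$
where $Z$ makes $r(0)=1$. As $m\to\infty$ we have $Z\to1$, so we may assume $1/2\le Z\le2$.

The integral formulas show that $r(i)=\int_0^1\cos(si/\sqrt m)\,d\mu(s)$, where the probability measure $\mu$ has density
$$\frac1Z\Big[4\sqrt m\,\sin\Big(\frac s{2\sqrt m}\Big)(-\pi'(s))+\frac{2A}{\sqrt m}\pi(s)\Big]\ge0.$$
By Carathéodory's theorem, a probability measure with at most $m+1$ atoms $s_l\in[0,1]$, of masses $\mu_l$, gives the same $r(1),\dots,r(m)$.

Let $O$ be the direct sum of the planar rotations through angles $s_l/\sqrt m$, and let $e$ have blocks $(\sqrt{\mu_l},0)$. Then $\langle e,O^ie\rangle=r(i)$ for $|i|\le m$.

**The matrix and the orbit.** Let $K=2/\epsilon$, $\tau=(1-K/m)^{-1}$, and $M=I-\tau^{-1}O^T$. For large $m$, we have $\tau^m\le\exp(2K)$ and
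$$\langle Mx,x\rangle\ge\frac Km\|x\|^2,\qquad\|Mx\|^2\le\Big(\frac{K^2}{m^2}+\frac1m\Big)\|x\|^2\le\frac2m\|x\|^2.$$
These give the claims about $M$. The recursion for $x_j$ has the solution
$$x_j=\bar u\,\tau^jO^je+v\sum_{i=1}^j\tau^iO^ie.$$

**Staying in the half-space.** If $i\le\sqrt m$, then $r(i)\ge\cos1>1/2$. Hence $\langle e,x_j\rangle\ge\bar u/2\ge1$ for $j\le\sqrt m$.

Now let $\sqrt m<j\le m$. Summation by parts, nonnegativity of $\Psi$ on $[0,\infty)$, and (10) give
$$\sum_{i=1}^j\tau^i\big[\Psi(i+\tfrac12)-\Psi(i-\tfrac12)\big]\ge-\tau\Psi(\tfrac12)-\frac Km\sum_{i=1}^{j-1}\tau^{i+1}\Psi(i+\tfrac12)\ge-C_1,$$
where $C_1=\exp(2K)(1/2+KC_0)$.

Since $F\ge0$ everywhere and $F\ge0.9$ on $[0,1]$, we also have $m^{-1/2}\sum_{i=1}^j\tau^iF(i/\sqrt m)\ge1/3$. For $A\ge3C_1$, it follows that
$$\langle e,x_j\rangle\ge-\bar u\exp(2K)+\frac v2\Big(\frac A3-C_1\Big).$$
Choose $A$, independently of $m$, so that the right side is at least $1$.

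**The norm.** For $j\le m$, telescoping and (10) give
$$\Big\|\sum_{i=1}^jO^ie\Big\|^2=\sum_{l=0}^{j-1}\sum_{|i|\le l}r(i)\le\frac1Z\sum_{l=0}^{j-1}\big[2\Psi(l+\tfrac12)+AC_0\big]=O(m).$$
Summation by parts bounds $\|\sum_{i=1}^m\tau^iO^ie\|$ by $2\tau^m$ times the largest of these partial-sum norms. Thus $\|x_m\|=O(\sqrt m)$. ∎

### A.3 Proof of Theorem 3 for averaged operators

Build (3) with $\beta=1$ and with $4\Lambda$ in place of $\Lambda$. Let $v=1-\lambda$. Fix $m_1>2J$ such that $3q^{m_1-2J}\le1$ and $\bar u=1+m_1v\ge2$. Then $\bar u\in I_{m_1}$.

Put $k_1=m_1+J+1$ and $s=2\delta\rho^J$. For large $k$, apply Lemma 5 with $m=k-k_1$ and $\epsilon=q'-q$.

On $\mathbf R^n\times\mathbf R$, let $T_0$ act by (3) on $(\langle e,x\rangle,y)$ and as the identity on $e^\perp$. Define
$$T(x,y)=T_0(x,y)-(Mx,0).$$

**Averagedness.** By (4), $I-T_0$ is the gradient of a convex function whose Hessian is at most $\mathbf{diag}((1-q')I,1-q)$. Take two points with difference $(\Delta x,\Delta y)$, and let $(g_1,g_2)$ be the difference of their images under $I-T_0$. Cocoercivity of smooth convex gradients, applied after a diagonal change of variables, gives
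$$\langle g_1,\Delta x\rangle+g_2\Delta y\ge\frac{\|g_1\|^2}{1-q'}+\frac{g_2^2}{1-q}.$$
Add $\langle M\Delta x,\Delta x\rangle\ge\|M\Delta x\|^2/(q'-q)$. By Cauchy–Schwarz, the resulting right side is at least
$$\frac{\|g_1+M\Delta x\|^2+g_2^2}{1-q}.$$
This is (1), since $1-q=2\alpha$.

The origin is fixed. As $I-T_0$ is monotone and $\langle Mx,x\rangle>0$ for $x\ne0$, every fixed point has $x=0$, and then $y=0$.

**A trap near the solution.** Let $U=\bar u+k_1+1$ and
$$V=\{(x,y):\langle e,x\rangle\ge a_{m_1},\ \|x\|\le U,\ |y|\le3\}.$$
By Lemma 4, $\|T_0^{k_1}(x,y)\|$ is:

- at least $\kappa s$ on $V$;
- at least $4\Lambda s$ on the face $\langle e,x\rangle=a_{m_1}$;
- at most $s$ at $\bar z=(\bar ue,\delta)$.

By (6), each step of $T_0$ moves $x$ by at most $1$, and $4\Lambda s\le1$. The lower bound $4\Lambda s$ therefore also holds on the face $\|x\|=U$.

Both $T$ and $T_0$ are nonexpansive and fix $0$. Hence, on $V$ and for large $m$,
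$$\|T^{k_1}(x,y)-T_0^{k_1}(x,y)\|\le k_1\|M\|(U+3)\le\kappa s/2.$$
So the $k_1$-step regression loss of $T$ is at least $\kappa s/2$ on $V$, at least $2\Lambda s$ on the two faces, and at most $2s$ at $\bar z$.

**Pulling the trap back.** If $\langle e,x\rangle\ge1$, then $T(x,\delta)=(x-Mx-ve,\delta)$. Thus $z=(x_m,\delta)$ satisfies
$$T^mz=\bar z,\qquad\|z\|=O(\sqrt k),\qquad\kappa s/2\le\ell_k^{\rm reg}(z)\le2s.$$

Let $\gamma$ be a path from $z$ in $B_{q^{-m}}$. The second coordinate still obeys (8), so $T^m\circ\gamma$ stays in $|y|\le3$. If $\gamma$ reaches loss below $(\kappa/4)\ell_k^{\rm reg}(z)$, then $T^m\circ\gamma$ leaves $V$ through one of the two faces. There the loss is at least $\Lambda\ell_k^{\rm reg}(z)$.

Hence $z$ is $(\Lambda,\kappa/4)$-trapped in $B_{q^{-m}}$. Rescaling by a constant multiple of $\sqrt{k+1}$ finishes the proof. ∎

### A.4 Proof of Proposition 9

The first claim holds because $\ell_k^{\rm reg}$ is 1-Lipschitz.

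For the second, identify $\mathbf R^2$ with $\mathbf C$ and let $z^\star=0$. Take $k\ge3$ with
$$(1-\alpha)\sin(\pi/k)<\alpha,\qquad a:=\omega^{1/k}>1-2\alpha.$$
Both conditions hold for large $k$, and for every $k\ge3$ when $\alpha=1/2$. Put $\zeta=(1-\alpha)\cos(\pi/k)e^{i\pi/k}$. Then $\zeta^k=-|\zeta|^k$, and both $\zeta$ and $a$ lie at distance less than $\alpha$ from $1-\alpha$.

Set $T(0)=0$. On small disjoint discs of equal radius about $1,\zeta,\dots,\zeta^{k-1}$, define
$$T(\zeta^j+d)=\begin{cases}\zeta^{j+1}+ad,&j<k-1,\\ \zeta^k+ad-\epsilon|d|,&j=k-1.\end{cases}$$

For small $\epsilon>0$, the map $S=(T-(1-\alpha)I)/\alpha$ is nonexpansive on each disc. On the centers and the origin, it is multiplication by a number of modulus less than $1$. For small enough discs, $S$ is therefore nonexpansive on its whole domain. Kirszbraun's theorem extends it to a nonexpansive map of the plane, and this extends $T$ to an $\alpha$-averaged operator.

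For small $d$, we have $T^k(1+d)=-|\zeta|^k+\omega d-\epsilon a^{k-1}|d|$. Bounding moduli by real parts gives
$$\mathcal L(1+d)\ge\omega(1+\operatorname{Re}d)+|\zeta|^k-\omega\operatorname{Re}d+\epsilon a^{k-1}|d|=\mathcal L(1)+\epsilon a^{k-1}|d|.$$
Thus $1$ is a strict local minimizer with positive loss. ∎
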